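\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{The Exact Misbehavior Threshold for Random Vote Delegation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the costly voting game of Gersbach, Mamageishvili and Schneider. A Poisson number of well-behaving agents, with mean $n$, either vote at cost $c$ or delegate uniformly at random, and a known number $f$ of misbehaving agents always vote. Their main theorem says that well-behaving agents lose if $f$ exceeds a threshold of order $1/c^2$ and $n$ is large relative to $f$. We remove the condition on $n$ and find the exact threshold. For every $f\ge1$, well-behaving agents lose in all symmetric equilibria and for all $n$ if and only if $c$ is at least the largest gain from voting under conventional voting. The critical $f$ lies between $1/(2\pi c^2)$ and $1/(2\pi c^2)+2$. For a given $n\ge f$, we also determine the critical cost asymptotically as $f\to\infty$. In this limit, delegation lowers the number of misbehaving voters that can be resisted by at most one third. The loss is largest at $n=3f$ and vanishes when $n/f\to\infty$.
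\end{abstract}

\section{Introduction}

Blockchains and liquid democracies let participants hand their votes to others. This saves the cost of voting, but when preferences are hidden, a vote may reach someone who wants to damage the system. If there are many such adversaries, no honest participant finds it worthwhile to vote, and the adversaries collect every vote. We ask exactly how many adversaries this takes.

\medskip
\emph{Set-up and Results}

We work in the model of \citet{GMS}, henceforth GMS. The number of well-behaving agents is Poisson with mean $n$. Each of them votes at cost $c$ or delegates to a uniformly random voter. There are $f$ misbehaving agents, who always vote, and $f$ is commonly known. We say that well-behaving agents \emph{lose} if none of them votes in any symmetric equilibrium. Theorem~1 of GMS states that they lose when $f\ge f^*$ and $n\ge n^*$, where $f^*\in\Theta(\delta^2/c^2)$, $n^*\in\Theta(f^2/\delta^2)$ and $\delta\in\mathbb N$ is a parameter. It does not cover smaller electorates and has no converse.

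We obtain three results. First, let $M_f$ be the largest gain from voting under conventional voting, where agents vote or abstain. We prove that the gain from voting rather than delegating never exceeds $M_f$, whatever $n$, $f$ and the delegation probability, and that for each $f$ this bound is attained in the limit $n\to\infty$. Well-behaving agents lose for all $n$ if and only if $c\ge M_f$. Equivalently, $f\ge f^*(c)$ for an explicit integer $f^*(c)$ with
\[
\frac1{2\pi c^2}<f^*(c)<\frac1{2\pi c^2}+2 .
\]

Second, we determine how the size of the electorate matters when $f\to\infty$. Uniformly in $n\ge f$, the cost above which well-behaving agents lose is
\[
\frac{1+o(1)}{\sqrt{2\pi f\rho(n/f)}},\qquad\text{where }\ \rho(\kappa)=1+\frac{4(\kappa-1)}{(\kappa+1)^2}.
\]

Third, we compare delegation with conventional voting as $c\to0$, when $fc^2$ has a positive finite limit and $n/f$ has a limit in $(1,\infty]$. We find the range of $f$ in which only delegation fails, and the best equilibrium winning probabilities below that range.

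\medskip
\emph{Applications}

Within the model, and for $n\ge f\ge 2$, delegation cannot create turnout where conventional voting has none. For small costs, it does most harm when a quarter of all agents misbehave. The number of misbehaving agents that can be resisted then falls from about $1/(2\pi c^2)$ to about $1/(3\pi c^2)$. When misbehaving agents are a negligible share of the population, the two rules have the same threshold to first order.

Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} recalls the model. Section~\ref{sec:del} contains the two theorems, Section~\ref{sec:comp} the comparison, and Section~\ref{sec:concl} some open questions. All proofs are given in Appendix~\ref{app}.

\section{Related Literature}\label{sec:lit}

Equilibrium models of costly voting go back to \citet{PR} and \citet{Led}, and Poisson games to \citet{Mye}. \citet{GMT} study Poisson voters who must overcome a fixed deficit of votes without delegation. They show that turnout disappears at a deficit of order $1/c^2$, and the thresholds they tabulate equal $\lceil 1/(2\pi c^2)\rceil$. The turnout that maximizes the conventional gain from voting is computed in the proof of Corollary~1 of GMS. Thus neither $M_f$ nor the constant $1/(2\pi)$ is new for conventional voting. Our contribution is that they also govern the delegation game.

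The closest work is GMS, from which we take the model and the question.\footnote{The same authors have a later discussion paper on the subject \citep{GMSrisky}. We have not seen its full text, and our comparisons refer to the arXiv paper.} \citet{GMSunknown} take the set of delegators as given. They prove that random delegation favors the ex-ante minority when preferences are independent, and that this effect vanishes as the number of delegators grows. The latter observation is the idea behind the easy direction of our main result, Theorem~\ref{thm:main}(ii). \citet{GSS} extend that analysis to weighted voters. In neither paper is turnout determined in equilibrium. \citet{GST} characterize the equilibria of costly voting when some citizens always vote, but without delegation.

\section{Model}\label{sec:model}

There is a good and a bad alternative. The $f\ge1$ misbehaving agents vote for the bad one. A well-behaving agent obtains utility $1$ if the good alternative wins and $0$ otherwise. She delegates at no cost with probability $\gamma$, and otherwise votes for the good alternative at cost $c>0$. The numbers $V$ of well-behaving voters and $D$ of delegators are independent Poisson variables with means
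\[
\lambda=n(1-\gamma)\qquad\text{and}\qquad\mu=n\gamma .
\]
Each delegated vote goes independently to one of the $V+f$ voters, chosen uniformly. The majority wins, and a fair coin breaks ties. Let $g(x,y)$ be $1$, $\frac12$ or $0$ according to whether $x>y$, $x=y$ or $x<y$. Given $V=v$ and $D=d$, the good alternative wins with probability
\[
\omega(v,d)=\sum_{h=0}^d\binom dh\Big(\frac v{v+f}\Big)^h\Big(\frac f{v+f}\Big)^{d-h}g(v+h,f+d-h).
\]
The overall winning probability is $p(n,f,\gamma)=\E[\omega(V,D)]$. An agent's gain from voting rather than delegating, before costs, is
\[
\xi_{n,f}(\gamma)=\E\big[\omega(V+1,D)-\omega(V,D+1)\big].
\]
This is the right-hand side of equation~(1) in GMS.

A value $\gamma\in(0,1)$ is a symmetric equilibrium if $\xi_{n,f}(\gamma)=c$. The value $0$ is one if $\xi_{n,f}(0)\ge c$, and the value $1$ is one if $\xi_{n,f}(1)\le c$. We call an equilibrium \emph{active} if $\gamma<1$, which is equivalent to $p(n,f,\gamma)>0$. Well-behaving agents lose if there is no active equilibrium. By the intermediate value theorem,
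\begin{equation}\label{eq:lose}
\text{well-behaving agents lose}\iff \xi_{n,f}(\gamma)<c\ \text{ for all }\gamma\in[0,1).
\end{equation}
The \emph{critical cost} is $c^*(n,f)=\max_\gamma\xi_{n,f}(\gamma)$. Well-behaving agents lose if $c>c^*(n,f)$, and an active equilibrium exists if $c<c^*(n,f)$.

\section{Vote Delegation}\label{sec:del}

\subsection{Main Result}

Write $P_t(v)=e^{-t}t^v/v!$ and define
\[
\psi(t)=\frac{P_t(f-1)+P_t(f)}2,\qquad \lambda^*=\sqrt{f(f-1)},\qquad M_f=\psi(\lambda^*)=\max_{t\ge0}\psi(t).
\]

\begin{theorem}\label{thm:main}
Let $f\ge1$ and $c>0$.
\begin{itemize}
\item[(i)] For all $n>0$ and $\gamma\in[0,1)$, we have $\xi_{n,f}(\gamma)<M_f$. If $f\ge2$, this also holds for $\gamma=1$. Hence, if $c\ge M_f$, well-behaving agents lose for every $n$.
\item[(ii)] We have $\lim_{n\to\infty}c^*(n,f)=M_f$. Hence, if $c<M_f$, an active equilibrium exists for all sufficiently large $n$.
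\item[(iii)] Well-behaving agents lose for every $n$ if and only if $f\ge f^*(c):=\min\{i\ge 1:M_i\le c\}$. Moreover,
\[
\frac1{2\pi c^2}<f^*(c)<\frac1{2\pi c^2}+2 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

The substance of the theorem is part~(i). Delegation gives an agent two additional reasons to vote: she attracts delegated votes, and she keeps her own vote away from the adversary. It also adds noise, so that she can be decisive at many values of $V$. At a given turnout, her gain can therefore exceed the conventional gain $\psi(\lambda)$. The theorem says that it never exceeds the \emph{peak} of the conventional gain. By part~(ii), the proof cannot afford to lose any constant factor. It pairs the events $V=f+j$ and $V=f-j$, in which one more delegated vote has nearly opposite effects, and bounds what is left over.

Part~(i) covers every pair of means $\lambda>0$ and $\mu\ge0$. Its conclusion therefore persists if agents may also abstain, or if they have independent and identically distributed private costs that are at least $M_f$.

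\subsection{Winning Probability and Size of the Electorate}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $\rho(\kappa)=1+4(\kappa-1)/(\kappa+1)^2$ for $1\le\kappa<\infty$, and $\rho(\kappa)=1$ for $\kappa<1$ and for $\kappa=\infty$. The function $\rho$ takes values in $[1,\frac32]$ and is maximal at $\kappa=3$.

\begin{theorem}\label{thm:size}
Let $x=\big(n(1-\gamma)-f\big)/\sqrt{f\rho(n/f)}$. As $f\to\infty$, uniformly in $n>0$ and $\gamma\in[0,1]$,
\[
\sqrt{f\rho(n/f)}\;\xi_{n,f}(\gamma)=\varphi(x)+o(1)\qquad\text{and}\qquad p(n,f,\gamma)=\Phi(x)+o(1).
\]
In particular, $c^*(n,f)=(1+o(1))/\sqrt{2\pi f\rho(n/f)}$ uniformly in $n\ge f$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

The shape of $\rho$ reflects two forces. In a close election, delegation multiplies the expected lead by about $1+\mu/(2f)$ and adds noise of size $\sqrt\mu$. With few delegators there is little noise, and with very many the amplified lead dominates it. Noise matters most at $\mu=2f$. Since turnout is then close to $f$, this means $n\approx3f$.

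\section{Comparison with Conventional Voting}\label{sec:comp}

\subsection{Conventional Voting}

Under conventional voting, a well-behaving agent votes with probability $\alpha$ and abstains otherwise. Her gain from voting is $\psi(n\alpha)$. Equilibria are defined as before and are active if $\alpha>0$. For $n\ge f\ge2$ we have $0<\lambda^*<n$, so an active equilibrium exists if and only if $c\le M_f$.

\subsection{Comparisons}

\begin{proposition}\label{prop:comp}
\begin{itemize}
\item[(i)] Let $n\ge f\ge2$. If vote delegation has an active equilibrium, so does conventional voting. For $c$ in the nonempty interval $(c^*(n,f),M_f]$, only conventional voting has one.
\item[(ii)] Let $c\to0$, $fc^2\to t\in(0,\infty)$ and $n/f\to\kappa\in(1,\infty]$. Then the following holds eventually.
\begin{itemize}
\item[(a)] If $t>\frac1{2\pi}$, well-behaving agents lose under both rules.
\item[(b)] If $\frac1{2\pi\rho(\kappa)}<t<\frac1{2\pi}$, they lose under vote delegation only.
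\item[(c)] If $t<\frac1{2\pi\rho(\kappa)}$, both rules have active equilibria. The highest equilibrium winning probability tends to $\Phi\big(\sqrt{-\log(2\pi t\rho(\kappa))}\big)$ under vote delegation and to $\Phi\big(\sqrt{-\log(2\pi t)}\big)$ under conventional voting.
\end{itemize}
\end{itemize}
\end{proposition}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Proposition~1(ii) of GMS states that only delegation fails for $f\in[t_1/c^2,t_2/c^2]$, with constants $t_1<t_2$. Our result shows that this statement needs a condition on $n$. For small $c$, such a range exists when $1<\kappa<\infty$, and (b) gives its limiting endpoints. It does not exist when $\kappa=\infty$, for instance when $n$ is of order $f^2$. In case~(c), the best equilibrium is strictly worse under delegation in the limit whenever $\kappa<\infty$.

The formulas agree with the numerical example of GMS, where $c=0.14$ and $n=30$. They find mixed equilibria up to $f=5$ with delegation and up to $f=8$ without it. The approximation of $c^*(30,f)$ in Theorem~\ref{thm:size} is $0.150$ for $f=5$ and $0.136$ for $f=6$, while $M_8\approx0.142$ and $M_9\approx0.134$.

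\section{Conclusion}\label{sec:concl}

Under uniformly random delegation, we have found the exact number of misbehaving voters that suppresses well-behaving turnout in electorates of every size. For a single electorate size, our formula for the critical cost is asymptotic in $f$. We do not rank the winning probabilities of the two rules for a fixed small $f$, where the simulations of GMS favor delegation. It also remains to be seen whether the bound $M_f$ survives caps on delegation or unequal stakes.

\appendix
\section{Proofs}\label{app}

We write $\xi=\xi_{n,f}(\gamma)$ and $m_v=P_v(v)=\max_tP_t(v)$. Define
\[
w(v)=\E[\omega(v,D)],\qquad \hat w(v)=\E[\omega(v,D+1)],\qquad k(v)=w(v+1)-\hat w(v),
\]
and $K(v)=\sum_{i<v}k(i)$. These quantities depend on $\mu$ and $f$, but not on $\lambda$, and
\[
\xi=\sum_{v\ge0}k(v)P_\lambda(v).
\]
The functions $w$ and $\hat w$ are nondecreasing. They vanish at $0$, equal $\frac12$ at $f$, and tend to $1$.

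In Lemmas~\ref{lem:poi}--\ref{lem:tail} we assume $f\ge2$ and $\mu>0$. Lemmas~\ref{lem:k}--\ref{lem:upper} deal with the terms $v>f$ of the sum, and Lemma~\ref{lem:tail} with the terms $v<f$. We begin with some facts on Poisson probabilities.

\begin{lemma}\label{lem:poi}
\begin{itemize}
\item[(a)] The unique maximizer of $\psi$ is $\lambda^*$, and $M_f\ge m_fe^{1/(8f)}$.
\item[(b)] If $t=f-1+\varepsilon$ with $0\le\varepsilon\le\frac25$, then $M_f-\psi(t)\ge\frac3{8f}(\frac25-\varepsilon)^2P_t(f-1)$.
\item[(c)] For $j\ge1$, we have $1-m_{f+j}/m_f\ge j/(2f+2j)$.
\item[(d)] For $i\ge1$ and $t\ge0$, we have $P_t(i-1)\le\frac{i+2}iP_{t+1}(i)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $\psi(s)=P_s(f-1)(f+s)/(2f)$,
\[
(\log\psi)'(s)=\frac{f(f-1)-s^2}{s(f+s)} .
\]
This identifies the maximizer. At $s=f-r$ with $0\le r\le\frac12$, the derivative is at most $-(1-2r)/(2f)$. Integration gives $\psi(f-\frac12)\ge\psi(f)e^{1/(8f)}$, and $\psi(f)=m_f$.

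(b) For $s\le\lambda^*$ the derivative is at least $(\lambda^*-s)/f$. Hence $M_f-\psi(t)\ge\psi(t)(\lambda^*-t)^2/(2f)$ for $t\le\lambda^*$. Now use $\lambda^*\ge f-1+\frac25$ and $\psi(t)\ge\frac34P_t(f-1)$.

(c) For $v\ge2$, expansion in powers of $1/v$ gives the classical estimate
\[
\log\frac{m_v}{m_{v-1}}=-\sum_{i\ge1}\frac{v^{-i}}{i(i+1)}\le-\sum_{i\ge1}\frac{v^{-i}}{i2^i}=\log\Big(1-\frac1{2v}\Big).
\]
Thus $m_f/m_{f+j}\ge1+\sum_{i=1}^j\frac1{2f+2i-1}\ge1+\frac j{2f+j}$, where the last step uses convexity. This rearranges to the claim.

(d) For $i=1$, we have $P_{t+1}(1)/P_t(0)=(t+1)/e\ge\frac13$. For $i\ge2$, the case $t=0$ is trivial. Otherwise the ratio $P_{t+1}(i)/P_t(i-1)=(t+1)^i/(e\,i\,t^{i-1})$ is smallest at $t=i-1$. There it equals $e^{-1}(\frac i{i-1})^{i-1}\ge\frac{i-1}i\ge\frac i{i+2}$.
\end{proof}

Suppose that $V=v$, and put $j=|v-f|$ and $y=j/(v+f)$. The side with fewer voters receives $A$ delegated votes and the other side receives $B$, where $A$ and $B$ are independent Poisson variables with means $\mu(1-y)/2$ and $\mu(1+y)/2$. For any $y\in[0,1]$, let $\tau_i(y)=\Pr[A-B=i]$ and $S_i=\tau_i(0)$. This is the distribution of \citet{Ske}. For $i\ge0$,
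\begin{equation}\label{eq:series}
\tau_i(y)=(1-y)^i\sum_{h\ge0}e^{-\mu}\frac{(\mu/2)^{2h+i}(1-y^2)^h}{h!\,(h+i)!}.
\end{equation}
We use four standard properties.
\begin{itemize}
\item[(S1)] For $i\ge0$, both $\tau_i(y)/(1-y)^i$ and $\tau_i(y)$ are nonincreasing in $y$, by \eqref{eq:series}. In particular, $\tau_i(y)\le(1-y)^iS_i$.
\item[(S2)] We have $(1-y)\tau_{i-1}-(1+y)\tau_{i+1}=2i\tau_i/\mu$. To see this, compute $\E[(A-B)\mathbf 1_{A-B=i}]$.
\item[(S3)] Let $y<1$ and $\theta=(1+y)/(1-y)$. The sequence $\theta^{i/2}\tau_i(y)$ is even in $i$. It is log-concave, because convolution preserves log-concavity, and is therefore nonincreasing in $|i|$. In particular, $\tau_{i-1}\ge\tau_i$ for $i\ge1$.
\item[(S4)] We have $S_1\le\frac13$, $\sum_{j\ge1}S_j\le\frac12$ and $\sum_{j\ge1}j^2S_j=\mu/2$. This follows from (S3) and $\operatorname{Var}(A-B)=\mu$.
\end{itemize}

For $j\ge1$, the values of $y$ at $v=f+j$ and $v=f-j$ are
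\[
y_j=\frac j{2f+j}\qquad\text{and}\qquad\bar y_j=\frac j{2f-j}\quad(j\le f).
\]
For $j>f$ we set $\bar y_j=1$, so that $\tau_j(\bar y_j)=0$. Finally, let
\[
\beta_j(y)=\frac12\Big(\frac j\mu-y\Big)\tau_j(y),\qquad Q_j=\frac{j\,\tau_j(y_j)}{2\mu},\qquad R_j=\frac{(1-y_j)\tau_j(y_j)}2,
\]
and $X=\sum_{j\ge1}\big(\beta_j(y_j)-\beta_j(\bar y_j)\big)$. The series converges absolutely by (S1) and (S4).

\begin{lemma}\label{lem:k}
\begin{itemize}
\item[(a)] For $j\ge1$, we have $\hat w(f+j)-w(f+j)=-\beta_j(y_j)$. For $1\le j\le f$, we have $\hat w(f-j)-w(f-j)=\beta_j(\bar y_j)$.
\item[(b)] All $k(v)$ are nonnegative, and $\sum_vk(v)=1+X$.
\item[(c)] For $j\ge1$, we have $k(f+j)\ge\max\{Q_j+R_j,\frac32R_j\}$ and $Q_{j+1}\le\frac12R_j$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The side with fewer voters wins with probability $\frac12\tau_j+\sum_{i>j}\tau_i$. One more delegated vote changes this probability by
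\[
\frac{1-y}2\cdot\frac{\tau_{j-1}+\tau_j}2-\frac{1+y}2\cdot\frac{\tau_j+\tau_{j+1}}2,
\]
which equals $\beta_j(y)$ by (S2).

(b) Let $w^+(v)$ be the winning probability with $v$ well-behaving voters and one extra good vote that attracts no delegations. Then $w(v+1)\ge w^+(v)\ge\hat w(v)$, so $k(v)\ge0$. Telescoping gives
\begin{equation}\label{eq:K}
K(v)=w(v)-\sum_{i<v}\big(\hat w(i)-w(i)\big).
\end{equation}
Let $v\to\infty$ and apply (a).

(c) With all $\tau_i$ evaluated at $y_j$,
\[
k(f+j)\ge w^+(f+j)-\hat w(f+j)=\frac{1-y_j}2\Big(\frac{\tau_{j-1}}2+\tau_j+\frac{\tau_{j+1}}2\Big).
\]
The term $(1-y_j)\tau_{j-1}/4$ is at least $Q_j$ by (S2), and at least $R_j/2$ by (S3). Lastly, (S2) and (S1) give $Q_{j+1}\le(1-y_{j+1})\tau_j(y_{j+1})/4\le R_j/2$.
\end{proof}

The weights $k(v)$ can sum to more than $1$, so we need to bound the excess $X$. Put
\[
z_j=\frac{1-\bar y_j}{1-y_j},\qquad b_j=\frac{1-z_j^{\,j+1}}{j+1}\le\min\Big\{1-z_j,\frac1{j+1}\Big\}.
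\]

\begin{lemma}\label{lem:X}
We have $X\le\sum_{j\ge1}\big(Q_j(1-z_j^{\,j})+R_jb_j\big)$.
\end{lemma}

\begin{proof}
Fix $j\ge1$ and $y<1$. Normalize the terms of the series \eqref{eq:series} for $\tau_j(y)$ to a probability distribution on $h$, and let $\bar h$ be its mean. Shifting the index shows that $h(h+j)$ has mean $\mu^2(1-y^2)/4$. By Jensen's inequality, $\bar h\le\mu\sqrt{1-y^2}/2$. Therefore
\[
0\le-\frac{\tau_j'(y)}{\tau_j(y)}=\frac j{1-y}+\frac{2y\bar h}{1-y^2}\le\frac{j+\mu y}{1-y}.
\]
Whatever the sign of $j-\mu y$, it follows that
\[
-\beta_j'(y)=\frac{\tau_j(y)}2-\frac{j-\mu y}{2\mu}\,\tau_j'(y)\le\frac{\tau_j(y)}2+\frac{j^2\tau_j(y)}{2\mu(1-y)}.
\]
For $y\ge y_j$, (S1) gives $\tau_j(y)\le\tau_j(y_j)\big(\frac{1-y}{1-y_j}\big)^j$. Integrating from $y_j$ to $\bar y_j$, we obtain $\beta_j(y_j)-\beta_j(\bar y_j)\le R_jb_j+Q_j(1-z_j^{\,j})$.
\end{proof}

The coefficients in Lemma~\ref{lem:X} do not depend on $\mu$. To estimate them, let $\pi_j=\prod_{i=1}^j\frac f{f+i}$ and $\pi_0=1$.

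\begin{lemma}\label{lem:elem}
For every $j\ge1$:
\begin{itemize}
\item[(a)] $(1-y_j)^j(1-z_j^{\,j})\le j/(2f)$;
\item[(b)] $b_j\le 3j/(4f+4j)$ and $b_j\le(1-\pi_j)/2$;
\item[(c)] $\pi_j-z_j^{\,j}\le1-\pi_{j-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $u=j/(2f)$, so that $y_j=u/(1+u)$. For $j\le f$ we have $\bar y_j=u/(1-u)$ and $1-z_j=2u^2/(1-u)$.

(a) We must show that $\Delta:=(1-y_j)^j-(1-\bar y_j)^j\le u$. For $j=1$, we have $u\le\frac14$ and $\Delta=2u^2/(1-u^2)\le u$. For $j=2$,
\[
u-\Delta=\frac{u(1-2u-u^2)^2}{(1-u^2)^2}\ge0 .
\]
For $3\le j\le f$, we use $jy(1-y)^{j-1}\le(1-1/j)^{j-1}\le\frac49$, and then convexity in $u\in[0,\frac12]$:
\[
\Delta=\int_{y_j}^{\bar y_j}j(1-y)^{j-1}\,dy\le\frac49\log\frac{1+u}{1-u}\le\frac{8\log3}9\,u\le u .
\]
For $j>f$, we have $u>\frac12$ and $\Delta=(1+u)^{-j}\le(\frac23)^3<u$.

(b) and (c) Pairing the factors $i$ and $j+1-i$ of $\pi_j$ shows that
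\begin{equation}\label{eq:pi}
\pi_j\le\big(1+(j+1)/f\big)^{-j/2}.
\end{equation}

Suppose first that $f\ge2j$, that is, $u\le\frac14$. Then
\[
b_j\le1-z_j\le\frac{2u}3\le\frac u{1+2u}=\frac j{2f+2j}.
\]
As $\pi_j\le f/(f+j)$, this proves (b). Moreover, $z_j^2\ge1-\frac43u\ge(1+2u)^{-1}$. By \eqref{eq:pi}, $z_j^{\,j}\ge\pi_j$, which proves (c).

Suppose next that $f<2j$ and $j\ge3$. Then $b_j\le\frac14\le 3j/(4f+4j)$ and $1/\pi_j\ge1+j(j+1)/(2f)\ge2$, which proves (b). For (c), it suffices that $\pi_{j-1}+\pi_j\le1$. If $j\ge4$, \eqref{eq:pi} bounds this sum by $(\frac23)^{3/2}+(\frac23)^2<1$. If $j=3$, the sum is largest at $f=5$, where it equals $\frac{325}{336}$.

Only $j=2$ with $f\in\{2,3\}$ remains. The vector $(z_2,b_2,\pi_1,\pi_2)$ equals $(0,\frac13,\frac23,\frac13)$ for $f=2$ and $(\frac23,\frac{19}{81},\frac34,\frac9{20})$ for $f=3$. Both satisfy (b) and (c).
\end{proof}

We can now offset the excess $X$ against the smaller Poisson probabilities at $v>f$.

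\begin{lemma}\label{lem:upper}
\begin{itemize}
\item[(a)] If $\lambda\ge f$, then $\xi\le m_f\big(1+\frac1{8f}\big)$.
\item[(b)] If $\lambda\le f$, then $\xi\le P_\lambda(f)+\sum_{v<f}k(v)\big(P_\lambda(v)-P_\lambda(f)\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By (S1), Lemma~\ref{lem:elem}(a) and (S4),
\begin{equation}\label{eq:Q}
\sum_{j\ge1}Q_j(1-z_j^{\,j})\le\sum_{j\ge1}\frac{j^2S_j}{4f\mu}=\frac1{8f}.
\end{equation}
Lemmas~\ref{lem:elem}(b), \ref{lem:k}(c) and \ref{lem:poi}(c) give $R_jb_j\le k(f+j)(1-m_{f+j}/m_f)$. We have $P_\lambda(v)\le P_f(v)\le m_f$ for $v\le f$, and $P_\lambda(v)\le m_v$ for all $v$. With Lemmas~\ref{lem:k}(b) and \ref{lem:X},
\[
\frac\xi{m_f}\le1+X-\sum_{j\ge1}k(f+j)\Big(1-\frac{m_{f+j}}{m_f}\Big)\le1+\frac1{8f}.
\]

(b) We apply Lemmas~\ref{lem:X} and \ref{lem:elem}(b),(c), and then Lemma~\ref{lem:k}(c):
\begin{align*}
X&\le\sum_{j\ge1}Q_j(1-\pi_j)+\sum_{j\ge2}Q_j(1-\pi_{j-1})+\frac12\sum_{j\ge1}R_j(1-\pi_j)\\
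&\le\sum_{j\ge1}(Q_j+R_j)(1-\pi_j)\le\sum_{j\ge1}k(f+j)(1-\pi_j).
\end{align*}
Since $\lambda\le f$, we have $P_\lambda(f+j)\le\pi_jP_\lambda(f)$. Therefore
\[
\sum_{v\ge f}k(v)P_\lambda(v)\le P_\lambda(f)\Big(1+X-K(f)-\sum_{j\ge1}k(f+j)(1-\pi_j)\Big)\le P_\lambda(f)\big(1-K(f)\big).
\]
Adding the terms $v<f$ proves the claim.
\end{proof}

Let $\eta_j=\frac12\bar y_j\tau_j(\bar y_j)$. Then $-\beta_j(\bar y_j)\le\eta_j$, and $\eta_j=0$ for $j\ge f$. Part~(b) of the next lemma adapts the classical gambler's ruin bound.

\begin{lemma}\label{lem:tail}
\begin{itemize}
\item[(a)] We have $\sum_{j\ge1}\eta_j\le\frac1{20}$ and $K(f)\le\frac12+\frac1{20}$.
\item[(b)] For $1\le v<f$, we have $K(v)\le\frac12(v/f)^{f-v}$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:K} and Lemma~\ref{lem:k}(a), $K(v)\le w(v)+\sum_{j>f-v}\eta_j$ for $v\le f$.

(a) The quantity $\bar y_j(1-\bar y_j)^j$ is at most $\frac29$ for $j=1$, because $\bar y_1\le\frac13$. It is at most $\frac4{27}$ for $j\ge2$. By (S1) and (S4),
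\[
\sum_{j\ge1}\eta_j\le\frac12\Big(\frac4{27}\sum_{j\ge1}S_j+\frac2{27}S_1\Big)\le\frac4{81}<\frac1{20}.
\]

(b) Let $j=f-v$ and evaluate all $\tau_i$ at $\bar y_j$, so that $\theta=f/v$ in (S3). Take $1\le l\le v$ and put $i=v-l$. We have $j+l\le jl+1$ and $v=l+i\le jl(j+i)$. Hence $(j+l)v\le jl(v+j+i)=jl(f+i)$, and
\[
\bar y_{j+l}=\frac{j+l}{f+i}\le\frac{jl}v\le\theta^l-1 .
\]
With (S1), this gives $2\eta_{j+l}\le(\theta^l-1)\tau_{j+l}$. By (S3), $\tau_{j+l}\le\theta^{-l}\tau_{j-l}$ for all $l\ge1$, and $\theta^r\tau_r=\tau_{-r}$ for all $r\in\mathbb Z$. Since $2w(v)=\tau_j+2\sum_{l\ge1}\tau_{j+l}$, we conclude that
\[
2K(v)\le\tau_j+\sum_{l\ge1}(1+\theta^l)\tau_{j+l}\le\sum_{l\in\mathbb Z}\theta^l\tau_{j+l}=\theta^{-j}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (i).} If $f=1$, then $k(0)=\frac12$ and $k(v)\le1-\hat w(v)\le\frac12$ for $v\ge1$, while $k(v)\to0$. Thus $\xi<\frac12=M_1$ whenever $\lambda>0$.

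Now let $f\ge2$ and put $a=f-1$. By Lemma~\ref{lem:k}(a) and $\bar y_1\le\frac13$,
\begin{equation}\label{eq:eta}
w(a)-\hat w(a)\le\eta_1\qquad\text{and}\qquad w(a)\ge\tfrac12\tau_1(\bar y_1)\ge3\eta_1 .
\end{equation}
These inequalities and Lemmas~\ref{lem:upper} and \ref{lem:tail} extend to $\mu=0$ by continuity, so we allow any $\mu\ge0$. Write
\[
d_v=P_\lambda(v-1)-P_\lambda(v)=P_\lambda(v-1)\frac{v-\lambda}v ,
\]
and note that $\psi(\lambda)=P_\lambda(f)+\frac12d_f$. There are three cases.

\medskip\noindent
\textbf{Case 1.} Let $\lambda\ge f$. Lemmas~\ref{lem:upper}(a) and \ref{lem:poi}(a) give $\xi<M_f$.

\medskip\noindent
\textbf{Case 2.} Let $\lambda=a+\varepsilon$ with $0\le\varepsilon<1$. For $v\le f-3$ we have $P_\lambda(v)\le P_\lambda(f-3)\le P_\lambda(f)$, because $\lambda^3\ge f(f-1)(f-2)$. We drop these terms in Lemma~\ref{lem:upper}(b) and use $k(a)=\frac12-\hat w(a)$:
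\[
\xi\le\psi(\lambda)-\hat w(a)d_f+k(a-1)(d_f+d_a).
\]
If $\lambda\ge\lambda^*$, then $d_f+d_a=P_\lambda(f-2)-P_\lambda(f)\le0$. As $\hat w(a)>0$ and $d_f>0$, we obtain $\xi<\psi(\lambda)\le M_f$.

If $\lambda<\lambda^*$, then $d_f+d_a>0$, and we use $k(a-1)\le w(a)$. We have $d_f=P_\lambda(a)(1-\varepsilon)/f$ and $d_a=-P_\lambda(a)\varepsilon/\lambda\le-P_\lambda(a)\varepsilon/f$. By \eqref{eq:eta},
\[
\xi\le\psi(\lambda)+\big(w(a)-\hat w(a)\big)d_f+w(a)d_a\le\psi(\lambda)+\eta_1(1-4\varepsilon)\frac{P_\lambda(a)}f .
\]
For $\varepsilon\ge\frac14$, this is at most $\psi(\lambda)<M_f$. For $\varepsilon<\frac14$, it is below $M_f$ by $\eta_1\le\frac1{20}$ and Lemma~\ref{lem:poi}(b), since
\[
\frac38\Big(\frac25-\varepsilon\Big)^2-\frac{1-4\varepsilon}{20}=\Big(\frac1{10}-\frac\varepsilon2\Big)^2+\frac{\varepsilon^2}8>0 .
\]

\medskip\noindent
\textbf{Case 3.} Let $0\le\lambda<a$. We sum by parts in Lemma~\ref{lem:upper}(b), drop the terms with $d_v\le0$, and apply Lemma~\ref{lem:tail}:
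\[
\xi\le P_\lambda(f)+\sum_{v=1}^fK(v)d_v\le\psi(\lambda)+\frac{d_f}{20}+\sum_{\lambda<v<f}\frac12\Big(\frac vf\Big)^{f-v}d_v .
\]
For $0\le t\le a$, define
\[
H(t)=P_t(f-2)\frac{a-t}{2f},\qquad\Psi(t)=\psi(t)+H(t)+P_t(a)\frac{f-t}{20f}.
\]
Consider the term $v=f-j$ and let $t=\lambda+j-1$, so that $v-\lambda=a-t$. Applying Lemma~\ref{lem:poi}(d) for $i=v,\dots,f-2$ gives $P_\lambda(v-1)\le(f/v)^{j-1}P_t(f-2)$. The term is therefore at most $H(t)$, and
\begin{equation}\label{eq:chain}
\xi\le\Psi(\lambda)+\sum_{i\ge1:\ \lambda+i<a}H(\lambda+i).
\end{equation}
We will show that
\begin{align}
\Psi(t)&\le\psi(t+1)&&\text{for }0\le t<f-2,\label{eq:A}\\
\Psi(t)&<M_f&&\text{for }0\le t\le a.\label{eq:B}
\end{align}
By \eqref{eq:A}, $\Psi(t)+H(t+1)\le\Psi(t+1)$ whenever $t+1<a$. Absorbing the terms of \eqref{eq:chain} one at a time, we find that $\xi\le\Psi(t)$ for some $t<a$. Then \eqref{eq:B} yields $\xi<M_f$.

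To prove \eqref{eq:A}, note that its range is empty unless $f\ge3$, and then $\Psi(0)=0$. For $t>0$,
\begin{align*}
2fa\,\Psi(t)&=P_t(f-2)\Big(t^2+t+a^2+\frac{t(f-t)}{10}\Big),\\
2fa\,\psi(t+1)&=P_{t+1}(f-2)\,(t+1)(f+t+1).
\end{align*}
The inequalities $\log(1+1/t)\ge1/(t+\frac12)$ and $e^{r-1}\ge r$ give
\[
\frac{P_{t+1}(f-2)}{P_t(f-2)}=e^{-1}\Big(1+\frac1t\Big)^{f-2}\ge\frac{f-2}{t+\frac12}.
\]
Using $t\le f-2$ and $f\ge3$, we get
\[
\frac{2fa\,\psi(t+1)}{P_t(f-2)}\ge(f-2)\Big(f+t+\frac32+\frac{2f+1}{4t+2}\Big)\ge(f-2)(f+t+2)+\frac23 .
\]
Consequently,
\[
\frac{2fa\big(\psi(t+1)-\Psi(t)\big)}{P_t(f-2)}\ge2f-\frac{13}3-t\Big(3-\frac9{10}(f-t)\Big)\ge2f-\frac{13}3-\frac65(f-2)>0 .
\]

To prove \eqref{eq:B}, let $G(t)=\psi(t)+H(t)=P_t(f-2)(t^2+t+a^2)/(2fa)$. For $0<t\le a$,
\[
G'(t)=P_t(f-2)\frac{(a-t)(t^2+a^2-a)}{2fa\,t}\ge P_t(a)\frac{a-t}{2f}.
\]
Put $r=a-t$. As $P_t(a)$ increases on $[0,a]$, we have $G(a)-G(t)\ge P_t(a)r^2/(4f)$. Also, $G(a)=\psi(a)$, and $M_f-\psi(a)\ge3m_a/(50f)$ by Lemma~\ref{lem:poi}(b). Since $m_a\ge P_t(a)$,
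\[
f\big(M_f-\Psi(t)\big)\ge\frac{3m_a}{50}+P_t(a)\Big(\frac{r^2}4-\frac{1+r}{20}\Big)\ge\frac{3m_a}{400}+P_t(a)\Big(\frac r2-\frac1{20}\Big)^2>0 .
\]
This settles Case~3. The statement on equilibria follows from \eqref{eq:lose}.

\medskip
\emph{Part (ii).} Keep $\lambda=\lambda^*$ fixed and let $\mu=n-\lambda^*\to\infty$. By the law of large numbers, $w(v)$ and $\hat w(v)$ tend to $g(v,f)$ for every $v$. Dominated convergence gives $\xi\to\psi(\lambda^*)=M_f$. By part~(i) and continuity, $c^*(n,f)\le M_f$, and the claim follows.

\medskip
\emph{Part (iii).} Stirling's formula in the form of \citet{Rob} gives $e^{-1/(12v)}<m_v\sqrt{2\pi v}<1$ for $v\ge1$. With Lemma~\ref{lem:poi}(a), $M_1=\frac12$ and $M_{f+1}\le(m_f+m_{f+1})/2$, we obtain
\[
M_{f+1}<\frac1{\sqrt{2\pi f}}<M_f\qquad\text{for all }f\ge1 .
\]
So $M_f$ decreases in $f$, and the equivalence follows from (i) and (ii). Moreover, $M_f>c$ for $f\le1/(2\pi c^2)$, and $M_f<c$ for $f=\lceil1/(2\pi c^2)\rceil+1$. This gives the bounds on $f^*(c)$.
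\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
By continuity we may assume $\mu>0$. By passing to subsequences, it suffices to prove the two limits along sequences with $f\to\infty$ and
\[
\frac\mu{2f}\to s\in[0,\infty],\qquad\frac{\lambda-f}{\sqrt f}\to x_0\in[-\infty,\infty].
\]
Let $\sigma^2=2s/(1+s)^2$, with $\sigma=0$ for $s=\infty$. Let $F$ be the distribution function of $N(0,\sigma^2)$.

\medskip\noindent
\textbf{Step 1.} Fix $r\ne0$ and let $v=\lfloor f+r\sqrt f\rfloor$. Given $V=v$, the margin of the good alternative is $v-f$ plus a difference of independent Poisson variables. Its mean is $(v-f)(1+\mu/(v+f))$ and its variance is $\mu$. The ratio of mean to standard deviation tends to $r/\sigma$, which is $\pm\infty$ if $\sigma=0$. Hence $w(v)\to F(r)$, by the central limit theorem if $0<s<\infty$ and by Chebyshev's inequality otherwise.

\medskip\noindent
\textbf{Step 2.} For $y\in\{y_j,\bar y_j\}$ we have $j\ge fy$, so (S1) gives
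\[
y\,\tau_j(y)\le ye^{-fy^2}S_j\le f^{-1/2}S_j .
\]
As $\tau_j(y_j)\ge\tau_j(\bar y_j)$, it follows that $X\ge-f^{-1/2}$. On the other hand, $b_j\le\min\{j^2/f^2,1/j\}\le f^{-2/3}$ and $\sum_jR_j\le1$. So Lemma~\ref{lem:X} and \eqref{eq:Q} give $X\le1/(8f)+f^{-2/3}$. Thus $X\to0$.

By (S4), each of the sums $\sum_{j\ge J}|\beta_j(y_j)|$ and $\sum_{j\ge J}|\beta_j(\bar y_j)|$ is at most $1/(4J)+f^{-1/2}$. By \eqref{eq:K} and Lemma~\ref{lem:k}(a), for $1\le J\le f$,
\[
K(f-J)=w(f-J)-\sum_{j>J}\beta_j(\bar y_j),\qquad K(f+J)=w(f+J)+X-\sum_{j\ge J}\beta_j(y_j).
\]
With Step~1, we get $K(\lfloor f+r\sqrt f\rfloor)\to F(r)$ for all $r\ne0$. The measure with mass $k(v)$ at $(v-f)/\sqrt f$ has total mass $1+X\to1$. It therefore converges weakly to $N(0,\sigma^2)$.

\medskip\noindent
\textbf{Step 3.} The terms $v<f/2$ contribute at most $\sqrt fK(\lceil f/2\rceil)$ to $\sqrt f\,\xi$. This tends to $0$ by Lemma~\ref{lem:tail}(b). For $v\ge f/2$ we have $\sqrt fP_\lambda(v)\le\sqrt f\,m_v\le1$. For each fixed $L$, Stirling's formula gives
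\[
\sqrt fP_\lambda(v)-\varphi\Big(\frac{v-f}{\sqrt f}-x_0\Big)\to0\qquad\text{uniformly in }|v-f|\le L\sqrt f .
\]
For $x_0=\pm\infty$ we read $\varphi(\pm\infty)=0$; that case follows from the finite one, because $P_\lambda(v)$ is unimodal in $\lambda$ with mode $v$. Together with Step~2,
\[
\sqrt f\,\xi\to\int\varphi(r-x_0)\,dF(r)=\frac1{\sqrt{1+\sigma^2}}\,\varphi\Big(\frac{x_0}{\sqrt{1+\sigma^2}}\Big).
\]
Next, $(V-f)/\sqrt f$ converges in distribution to $N(x_0,1)$, or in probability to $x_0$ if $x_0=\pm\infty$. Since $w$ is monotone and bounded, Step~1 gives
\[
p(n,f,\gamma)=\E[w(V)]\to\Phi\big(x_0/\sqrt{1+\sigma^2}\big).
\]
If $x_0$ is finite, then $n/f\to1+2s$, and so $\rho(n/f)\to1+\sigma^2$. If $x_0=\pm\infty$, then $x\to\pm\infty$, because $1\le\rho\le\frac32$. In both cases the two claims follow. Finally, for $n\ge f$ the choice $\gamma=1-f/n$ gives $x=0$, where $\varphi$ is maximal. This yields the formula for $c^*(n,f)$.
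\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
Part~(i) holds because $c^*(n,f)<M_f$ for $f\ge2$, by Theorem~\ref{thm:main}(i).

In part~(ii), we have $f\to\infty$ and $c\sqrt f\to\sqrt t$. Moreover, $M_f\sqrt f\to(2\pi)^{-1/2}$ by the proof of Theorem~\ref{thm:main}(iii), and $c^*(n,f)\sqrt f\to(2\pi\rho(\kappa))^{-1/2}$ by Theorem~\ref{thm:size}. This proves (a), (b) and the existence claims in (c).

It remains to compute the limits in (c). At $\gamma=0$ we have $x\to\infty$, since $\kappa>1$. So eventually $\xi_{n,f}(0)<c$, and every active equilibrium satisfies $\xi_{n,f}(\gamma)=c$. By Theorem~\ref{thm:size}, $\varphi(x)\to\sqrt{t\rho(\kappa)}$ uniformly over these equilibria, that is, $x^2\to-\log(2\pi t\rho(\kappa))$. The gain from voting eventually exceeds $c$ at $x=0$, so the intermediate value theorem provides an equilibrium with $x>0$. As $p(n,f,\gamma)=\Phi(x)+o(1)$, the limit for vote delegation follows.

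Under conventional voting, let $x=(n\alpha-f)/\sqrt f$. By Stirling's formula and the central limit theorem, uniformly in $\alpha$, we have $\sqrt f\,\psi(n\alpha)=\varphi(x)+o(1)$, and the winning probability is $\Phi(x)+o(1)$. The same argument then applies with $\rho$ replaced by $1$.
\end{proof}

\end{document}
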